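# Which partial criteria allow regularization of unstable multicriteria combinatorial problems?

Claude

*Autonomous unpublished manuscript*

**Abstract:** An unstable multicriteria combinatorial problem with linear criteria can be turned, by an arbitrarily small change of weights, into a stable problem with the same Pareto set. We ask which other criteria allow this. The feasible solutions have a common cardinality $r\ge2$, and the criteria are generated by a continuous symmetric function $\varphi$ that grows when all its arguments grow. If $\varphi$ is continuously differentiable on some open set, then regularization is always possible if and only if $\varphi(z)=G(u(z_1)+\dots+u(z_r))$ with strictly increasing $G$ and $u$. Any other such $\varphi$ admits a problem with at most three criteria and ten solutions in which a generic small perturbation creates a new efficient solution. The differentiability assumption cannot be replaced by Lipschitz continuity. We also classify all ordered weighted criteria.

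**Keywords:** sensitivity analysis, multiple criteria, Pareto set, stability, regularization, additive representation

## 1. Introduction

The weights in an optimization model are rarely known exactly. With several criteria, an arbitrarily small error may make a dominated solution efficient, and the problem is then called unstable. Conditions that exclude this are known for linear criteria (Emelichev et al., 2002), bottleneck criteria (Emelichev and Kuzmin, 2008) and minimin criteria (Emelichev et al., 2012). Kuzmin, Nikulin and Mäkelä (2017) placed these results in a common model, where each partial criterion is an arbitrary function of its own row of weights.

For linear criteria, instability can also be removed. Adding a small multiple of the sum of all criteria to each of them gives a stable problem with the original Pareto set. Such *regularization* was developed by Kozeratskaya et al. (1993), Emelichev and Podkopaev (2001) and Emelichev et al. (2002). Emelichev and Gurevsky (2009) extended it to integer quadratic programs, where the criteria are still linear in the perturbed data.

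In the model of Kuzmin et al. (2017) this linearity is absent, and regularization can fail. Consider the three spanning trees of a triangle with edges $1,2,3$, two bottleneck criteria, and the weights

$$A=\begin{pmatrix}1&1&0\\0&0&1\end{pmatrix}.\tag{1}$$

Only the tree $\{1,2\}$ is efficient. However, any small perturbation that separates $a_{11}$ from $a_{12}$ makes another tree the unique minimizer of the first criterion.

This raises the question of which criteria allow every problem to be regularized. To our knowledge, it has not been considered before. Among symmetric monotone criteria that are continuously differentiable on some open set, we show that these are exactly the sums, up to changes of scale (Theorem 1). For every ordered weighted criterion we find the least number of objectives at which the behaviour of example (1) occurs (Theorem 2). Finally, we show that a typical nondecreasing Lipschitz criterion, in the sense of Baire category, allows regularization without being a rescaled sum (Theorem 3).

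The proofs use the additive representation theorem of Debreu (1960). The description of local additivity by ratios of partial derivatives is classical as well (Blaschke and Bol, 1938; Leontief, 1947). Our contribution is to derive these conditions from the behaviour of Pareto sets of problems of bounded size.

## 2. Basic definitions and notations

We follow the notation of Kuzmin et al. (2017). Fix $r\ge2$. Let $\mathcal X$ be a family of at least two $r$-element subsets of $\mathbb N_m=\{1,\dots,m\}$, and let $A=[a_{ij}]\in\mathbb R^{n\times m}$ have rows $A_i$. In the problem $(\mathcal X,f,A)$, the criteria $f_i(x,A_i)$, $i\in\mathbb N_n$, are minimized over $x\in\mathcal X$.

A solution $y$ *dominates* $x$ if $f(y,A)\le f(x,A)$ and $f(y,A)\ne f(x,A)$. The undominated, or *efficient*, solutions form the Pareto set $P^n(f,A)$. A solution is *strictly efficient* if it beats each other solution in at least one criterion.

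All norms are Chebyshev norms, and $\Omega(\varepsilon,A)$ is the open $\varepsilon$-neighbourhood of $A$. The problem is *stable* if $P^n(f,B)\subseteq P^n(f,A)$ for all $B$ near $A$. It is *quasistable* if the reverse inclusion holds for all $B$ near $A$.

A *generator* is a continuous symmetric function $\varphi:\mathbb R^r\to\mathbb R$. For $a\in\mathbb R^m$, we write $\varphi[x,a]$ for its value at the numbers $a_j$, $j\in x$. A *$\varphi$-problem* is a problem with $f_i(x,A_i)=\varphi[x,A_i]$ for all $i$, where $m$, $n$, $\mathcal X$ and $A$ are arbitrary.

A generator is *monotone* if $\varphi(z)<\varphi(z')$ whenever $z_j<z'_j$ for all $j$. By continuity it is then nondecreasing in each variable. It is *strictly monotone* if it is strictly increasing in each variable. It is a *quasi-sum* if

$$\varphi(z)=G\big(u(z_1)+\dots+u(z_r)\big),$$

where $u$ is continuous and strictly increasing, and $G$ is strictly increasing on the range of the sum.

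The criteria MAX, MIN, $k$-MAX and $k$-MIN, which return a weight of prescribed rank, have monotone generators. SUM is a quasi-sum. Positive weights are covered by the substitution $z_j\mapsto e^{z_j}$, and on such weights $p$-SUM and $p$-NORM, both equal to $(\sum z_j^p)^{1/p}$ with $p>0$, are quasi-sums too.

**Definition 1** *The problem $(\mathcal X,f,A)$ is* regularizable *if every neighbourhood of $A$ contains a matrix $B$ such that $(\mathcal X,f,B)$ is stable and quasistable and $P^n(f,B)=P^n(f,A)$.*

**Definition 2** *The problem $(\mathcal X,f,A)$ is* totally unstable *if, for some $\varepsilon>0$, the set*

$$\{B\in\Omega(\varepsilon,A):\ P^n(f,B)\subseteq P^n(f,A)\}\tag{2}$$

*is nowhere dense.*

A point of (2) that defines a stable problem is an interior point of (2). Hence a totally unstable problem cannot be made stable by a small perturbation without acquiring a new efficient solution, even if we agree to lose some of the old ones. In particular, it is not regularizable. By continuity, every $\varphi$-problem with $n=1$ is stable.

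## 3. Regularizability conditions

We begin with the known linear construction, transferred to other scales and supplied with a term that separates solutions with equal criterion vectors.

**Proposition 1** *Let $n\ge2$, and let each $f_i$ be generated by a quasi-sum, which may depend on $i$. Then $(\mathcal X,f,A)$ is regularizable.*

The main result is a converse.

**Theorem 1** *Let $\varphi$ be a monotone generator that is continuously differentiable on some nonempty open subset of $\mathbb R^r$. The following statements are equivalent:*

(i) *$\varphi$ is a quasi-sum;*

(ii) *every $\varphi$-problem with $n\ge2$ is regularizable;*

(iii) *no $\varphi$-problem with $n\le3$ and $|\mathcal X|\le10$ is totally unstable.*

*If, in addition, $\varphi$ is strictly monotone and is not a quasi-sum, then there is a totally unstable $\varphi$-problem with $n=2$ and $|\mathcal X|\le10$ whose set* (2) *has Lebesgue measure zero.*

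All proofs are given in the Appendix.

Informally, two obstructions arise for strictly monotone $\varphi$. If $\varphi$ is not additive on a small box where it is smooth, then its rates of substitution are inconsistent around a cycle of length two or four. If it is additive on a box but not globally, then the second criterion can demand comparisons that the first cannot reproduce within that box. In both cases the ties of the first criterion cannot all be broken in favour of the efficient solutions.

The bound of ten solutions depends on neither $\varphi$ nor $r$. The theorem also shows that, under its assumptions, weakening the goal of regularization admits no further criteria.

**Corollary 1** *Let $\varphi$ be as in Theorem 1. Suppose that for every $\varphi$-problem $(\mathcal X,f,A)$ there are matrices $B$ arbitrarily close to $A$ such that $(\mathcal X,f,B)$ is stable and $P^n(f,B)\subseteq P^n(f,A)$. Then $\varphi$ is a quasi-sum.*

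Indeed, this assumption excludes totally unstable problems, so (iii) holds.

## 4. Ordered weighted criteria and Lipschitz criteria

Let $z_{(1)}\ge\dots\ge z_{(r)}$ be the coordinates of $z$ in decreasing order. For $w\in\mathbb R^r$ put

$$\varphi_w(z)=w_1z_{(1)}+\dots+w_rz_{(r)}.$$

These are the ordered weighted averages of Yager (1988), with no restriction on the signs or the sum of the coefficients.

**Theorem 2** *Let $w\in\mathbb R^r$.*

(a) *If $w_1=\dots=w_r$, then every $\varphi_w$-problem with $n\ge2$ is regularizable.*

(b) *If $\varphi_w$ is a positive multiple of $\min$ or a negative multiple of $\max$, then totally unstable $\varphi_w$-problems with $n$ criteria exist if and only if $n\ge3$.*

(c) *For every other $w$, they exist if and only if $n\ge2$.*

Part (b) shows that the bound $n\le3$ in Theorem 1(iii) cannot be lowered. Reading off the coefficients settles the remaining criteria listed by Kuzmin et al. (2017).

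**Corollary 2** *For solutions of cardinality $r$, totally unstable bicriteria problems exist for $k$-MAX with $k<r$, for $k$-MIN with $k>1$, and for $\lambda\max+\mu\min$ with $\lambda\mu\ne0$, unless $r=2$ and $\lambda=\mu$. For MIN, three criteria are necessary and sufficient.*

It remains to ask whether Theorem 1 needs its differentiability assumption. Let $\mathcal M$ be the set of generators that are nondecreasing in each variable and Lipschitz with constant 1. With the topology of uniform convergence on compact sets, $\mathcal M$ is completely metrizable.

**Theorem 3** *There is a dense $G_\delta$ subset of $\mathcal M$ in which every $\varphi$ is strictly monotone, is not a quasi-sum, and has the property that all $\varphi$-problems with $n\ge2$ are regularizable.*

Thus Lipschitz continuity, and with it differentiability almost everywhere, does not suffice in Theorem 1. The generators of Theorem 3 are irregular enough to realize, near every point, the lexicographic tie-breaking that regularization requires.

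## 5. Conclusion

Among monotone generators that are continuously differentiable on some open set, the possibility of regularizing every problem characterizes the quasi-sums. For all others it already fails on a problem with at most ten solutions and three criteria. Without differentiability there are further generators that allow regularization. Our proof of their existence uses Baire category, and an explicit example would be of interest. Another open task is to recognize which individual problems are regularizable when the generator is not a quasi-sum.

## 6. Appendix

**Lemma 1** *Let the criteria be continuous in the weights. Suppose that for all distinct $x,y\in\mathcal X$ the matrix $B$ has the following properties:*

(a) *$f_i(y,A_i)<f_i(x,A_i)$ implies $f_i(y,B_i)<f_i(x,B_i)$;*

(b) *if $y$ dominates $x$ at $A$, then $f_i(y,B_i)<f_i(x,B_i)$ for all $i$;*

(c) *if $f(x,A)=f(y,A)$, then at $B$ the first two criteria order $x$ and $y$ strictly and oppositely.*

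*Then $P^n(f,B')=P^n(f,A)$ for all $B'$ near $B$.*

PROOF. The three properties persist near $B$. By (b), dominated solutions remain dominated. By (a) and (c), efficient solutions become strictly efficient. □

PROOF OF PROPOSITION 1. Let $u_i$ be the inner function of the $i$th quasi-sum. Its range is an open interval, so for small $\tau>0$ we may define $B$ by

$$u_i(b_{ij})=u_i(a_{ij})+\tau\sum_{l=1}^n u_l(a_{lj})+(-1)^i\tau^2\,2^j .$$

Then $B\to A$ as $\tau\to0$. Sum this identity over $j\in x$. For small $\tau$, the first term gives property (a) of Lemma 1, and the first two terms give (b). The last term gives (c), because the numbers $\sum_{j\in x}2^j$ are distinct. □

In the constructions below, elements with different names are distinct, and auxiliary sets are disjoint from each other and from the named elements. Call a set *thin* if it lies in a finite union of zero sets of continuous functions on an open box, each strictly monotone in one of the variables. A thin set is nowhere dense, and it has measure zero by Fubini's theorem.

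**Lemma 2** *Suppose that finitely many pairs $(y_t,x_t)$ and two rows $a,a'$ satisfy the following conditions:*

(a) *$\varphi[y_t,a]=\varphi[x_t,a]=v_t$, where the numbers $v_t$ are distinct;*

(b) *$\varphi[y_t,a']<\varphi[x_t,a']$ for all $t$, and $\varphi[x_s,a']<\varphi[y_t,a']$ whenever $v_s>v_t$.*

*Let $\mathcal X$ consist of all $x_t,y_t$, and let $A$ have rows $a,a'$. If the set*

$$S=\{b:\ \varphi[y_t,b]\le\varphi[x_t,b]\ \text{ for all }t\}$$

*is nowhere dense near $a$, then this problem is totally unstable. If $S$ is thin near $a$, then* (2) *has measure zero for small $\varepsilon$.*

PROOF. At $A$, the solution $x_t$ is dominated by $y_t$, but it beats every member of another pair in some criterion. The latter remains true for $B$ near $A$. If $B_1\notin S$, then some $x_t$ also beats $y_t$ in the first criterion, so it is strictly efficient at $B$. Hence every matrix in (2) has its first row in $S$. □

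**Lemma 3** *Suppose that $\varphi(z,t)=h(z)$ on an open box $W\times I\subseteq\mathbb R^{r-1}\times\mathbb R$, where $h$ is not constant on any nonempty open set. Then there is a totally unstable $\varphi$-problem with three criteria and four solutions.*

PROOF. Take ordered sets $D,D'$ of size $r-1$ and put

$$y_1=D\cup\{e_1\},\quad x_1=D'\cup\{e_2\},\quad y_2=D'\cup\{e_3\},\quad x_2=D\cup\{e_4\}.$$

In the first row, give $D$ and $D'$ the same weight vector from $W$, and give the $e_j$ weights from $I$.

Since $\varphi$ is symmetric and nonconstant, some section $\varphi(z^*,\cdot)$ is nonconstant and takes four values $v_1<v_2<v_3<v_4$. In the other two rows, give $D$ and $D'$ the weights $z^*$. Choose the weights of the $e_j$ so that $y_1,x_1,y_2,x_2$ have the values $v_1,v_2,v_3,v_4$ in the second criterion and $v_3,v_4,v_1,v_2$ in the third.

Then $y_t$ dominates $x_t$. As in Lemma 2, after a small perturbation one of the $x_t$ is strictly efficient unless the first row $b$ satisfies $h(b_D)\le h(b_{D'})\le h(b_D)$. This condition defines a relatively closed set with empty interior. □

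Now let $\varphi$ be strictly monotone. Call $z$ a *smooth point* if $\varphi$ is continuously differentiable near $z$ and all its partial derivatives at $z$ are positive. At such points put $\kappa_{ij}=\partial_i\varphi/\partial_j\varphi$.

A *cycle* of length $k\ge2$ consists of smooth points $z^1,\dots,z^k$ and pairs $(\mu_t,\nu_t)$ of distinct indices such that $z^t_{\nu_t}=z^{t+1}_{\mu_{t+1}}$, with $t$ taken modulo $k$. Its *rates* are $\rho_t=\kappa_{\mu_t\nu_t}(z^t)$, and its *gain* is $\rho_1\cdots\rho_k$.

Two cycles $(z^t)$ and $(\tilde z^t)$ of the same length are *opposed* if one gain is less than 1, the other is greater than 1, and

$$\big(\varphi(z^s)-\varphi(z^t)\big)\big(\varphi(\tilde z^s)-\varphi(\tilde z^t)\big)<0\qquad(s\ne t).$$

**Lemma 4** *If a strictly monotone $\varphi$ has opposed cycles of length $k$, then Lemma 2 applies with $k+1$ pairs and a set $S$ that is thin near $a$.*

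PROOF. Let $(z^t)$ have gain $\Gamma<1$, and let $(\tilde z^t)$ have rates $\tilde\rho_t$ and gain $\tilde\Gamma>1$. Take elements $e_t^+,e_t^-$ and sets $D_t$ of size $r-2$ for $t=1,\dots,k$, together with a set $D_0$ of size $r-1$. With $e_{k+1}^\pm=e_1^\pm$, put

$$x_t=\{e_t^+,e_{t+1}^-\}\cup D_t,\qquad y_t=\{e_t^-,e_{t+1}^+\}\cup D_t\qquad(1\le t\le k),$$

$$x_0=\{e_1^+\}\cup D_0,\qquad y_0=\{e_1^-\}\cup D_0 .$$

In the row $a$, give both $e_t^\pm$ the weight $z^t_{\mu_t}$. Give $D_t$ the coordinates of $z^t$ outside the positions $\mu_t,\nu_t$. Give $D_0$ the coordinates of $z^1$ outside the position $\mu_1$, each increased by a small $\eta>0$. Define $\tilde a$ in the same way from the second cycle, but decrease the weights of $D_0$ by $\eta$.

Every pair is tied at both $a$ and $\tilde a$. For small $\eta$, pair 0 lies immediately above pair 1 at $a$ and immediately below it at $\tilde a$. Thus the two rows order all $k+1$ pairs strictly and oppositely.

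Choose positive numbers $d_t$ with $d_{t+1}=\tilde\Gamma^{-1/k}\tilde\rho_td_t$. These equations are consistent around the cycle. Obtain $a'$ from $\tilde a$ by adding $\delta d_t$ to the weight of $e_t^+$. For $t\ge1$,

$$\varphi[x_t,a']-\varphi[y_t,a']=\delta\,\partial_{\tilde\nu_t}\varphi(\tilde z^t)\,(\tilde\rho_td_t-d_{t+1})+o(\delta),$$

which is positive for small $\delta>0$. For $t=0$ the difference is positive by strict monotonicity. So conditions (a) and (b) of Lemma 2 hold for small $\delta$.

Suppose that $b$ is close to $a$ and $\varphi[y_t,b]<\varphi[x_t,b]$ for all $t$. Put $\Delta_t=b_{e_t^+}-b_{e_t^-}$. Pair 0 gives $\Delta_1>0$. By the mean value theorem, pair $t\ge1$ gives $\Delta_{t+1}<\rho'_t\Delta_t$, where $\rho'_t>0$ tends to $\rho_t$ as $b\to a$. Therefore $\Delta_1<\rho'_1\cdots\rho'_k\Delta_1$, which contradicts $\Gamma<1$. Hence at each point of $S$ near $a$ some pair is tied, and $S$ is thin there. □

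**Lemma 5** *Let $\varphi$ be strictly monotone and continuously differentiable on a nonempty open set. Suppose that it has no opposed cycles of length 2 or 4. Then on some open box*

$$\varphi(z)=G\big(u_1(z_1)+\dots+u_r(z_r)\big),\tag{3}$$

*where $G$ and all $u_j$ are continuous and strictly increasing.*

PROOF. No partial derivative can vanish on an open set. Hence there is a closed box $W$ with nonempty interior that consists of smooth points. Fix $c\in W$. We first show that there are positive continuous functions $g_j$ with

$$\kappa_{1j}(z)=g_1(z_1)/g_j(z_j)\qquad(z\in W,\ 2\le j\le r).\tag{4}$$

Case 1: $r\ge3$. Let $z,z'\in W$ differ in exactly one coordinate, which is neither $i$ nor $j$. The cycles $(z,z')$ and $(z',z)$, both with the index pairs $(i,j),(j,i)$, have the gains $\kappa_{ij}(z)/\kappa_{ij}(z')$ and its reciprocal. Since $\varphi(z)\ne\varphi(z')$, they are opposed unless these gains equal 1. Thus $\kappa_{ij}$ depends only on $(z_i,z_j)$. The identity $\kappa_{ij}\kappa_{jl}=\kappa_{il}$ now gives (4) with

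$$g_1(s)=\kappa_{13}(s,c_3),\qquad g_2(s)=\kappa_{23}(s,c_3),\qquad g_j(s)=\frac{g_2(c_2)}{\kappa_{2j}(c_2,s)}\quad(j\ge3).$$

Case 2: $r=2$. Write $\kappa=\kappa_{12}$. For a rectangle $R=[s,s']\times[t,t']\subseteq W$ with $s<s'$ and $t<t'$, put

$$\Gamma(R)=\frac{\kappa(s,t)\,\kappa(s',t')}{\kappa(s',t)\,\kappa(s,t')}.$$

Call $R$ *flat* if $\varphi(s,t')<\varphi(s',t)$, and *tall* if the opposite strict inequality holds. These rectangles carry the following cycles, where rank 1 denotes the smallest value of $\varphi$.

| $R$ | points | index pairs | ranks | gain |
|---|---|---|---|---|
| flat | $(s,t),(s',t),(s',t'),(s,t')$ | $(1,2),(2,1),(1,2),(2,1)$ | $1,3,4,2$ | $\Gamma(R)$ |
| tall | $(s',t'),(s',t),(s,t),(s,t')$ | $(2,1),(1,2),(2,1),(1,2)$ | $4,2,1,3$ | $1/\Gamma(R)$ |

Suppose that $\Gamma(R)\ne1$ for some $R$. Cut $R$ into sufficiently narrow horizontal strips. By compactness and strict monotonicity, all of them are flat. The product of their values of $\Gamma$ is $\Gamma(R)$, so one of these values lies on the same side of 1 as $\Gamma(R)$. Vertical strips likewise give a tall rectangle with this property. The cycles of these two rectangles are opposed, a contradiction. Hence $\Gamma\equiv1$, so $\kappa(s,t)=\kappa(s,c_2)\kappa(c_1,t)/\kappa(c_1,c_2)$, which is (4).

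Let $u_j$ be a primitive of $g_j$. In the coordinates $u_j(z_j)$, the set $W$ is again a box, and by (4) the gradient of $\varphi$ is a positive multiple of $(1,\dots,1)$. So $\varphi$ is constant on each convex section $\sum u_j=\mathrm{const}$ and increases strictly along the diagonal of the box. This proves (3). □

We use the theorem of Debreu (1960) in the following special form (see also Wakker, 1989, Chapter III). Let $\varphi$ be a strictly monotone generator. For $r\ge3$, assume that

$$\varphi(p,t)\le\varphi(q,t)\ \Rightarrow\ \varphi(p,t')\le\varphi(q,t')\tag{5}$$

for all $p,q\in\mathbb R^{r-1}$ and $t,t'\in\mathbb R$. By symmetry, this gives independence for every coordinate. For $r=2$, write $\varphi_{ij}=\varphi(s_i,t_j)$ and assume that, for all real $s_i,t_j$,

$$\varphi_{12}\ge\varphi_{21}\ \text{ and }\ \varphi_{23}\ge\varphi_{32}\ \Rightarrow\ \varphi_{13}\ge\varphi_{31}.\tag{6}$$

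Then there are continuous functions $u_j$ such that $\varphi$ and $\sum u_j(z_j)$ induce the same order on $\mathbb R^r$.

**Lemma 6** *Let $\varphi$ be strictly monotone and not a quasi-sum. If $r\ge3$, then there are $p,q,t,t'$ with*

$$\varphi(p,t)<\varphi(q,t)<\varphi(q,t')<\varphi(p,t').\tag{7}$$

*If $r=2$, then there are $s_1,s_2,s_3,t_1,t_2,t_3$ with*

$$\varphi_{21}<\varphi_{12}<\varphi_{13}<\varphi_{31}<\varphi_{32}<\varphi_{23}.\tag{8}$$

PROOF. If $\sum u_j(z_j)$ induces the order of $\varphi$, then so does its average over all permutations of $z$. This average is $\sum u(z_j)$ with $u=(u_1+\dots+u_r)/r$, and $\varphi$ would be a quasi-sum. Hence (5) or (6), respectively, fails.

If (5) fails, then after a slight decrease of $p$ we have $\varphi(p,t)<\varphi(q,t)$ and $\varphi(q,t')<\varphi(p,t')$. Interchanging $p$ with $q$ and $t$ with $t'$ if necessary, we may assume that $t<t'$. This gives (7).

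If (6) fails, then after a slight increase of $s_1$ and $t_3$ we have

$$\varphi_{12}>\varphi_{21},\qquad\varphi_{23}>\varphi_{32},\qquad\varphi_{31}>\varphi_{13}.\tag{9}$$

The relations $s_1\le s_2$, $t_1\ge t_2$ contradict the first inequality. The relations $s_1\ge s_2$, $t_1\le t_2$ give the contradiction $\varphi_{31}>\varphi_{13}\ge\varphi_{23}>\varphi_{32}\ge\varphi_{31}$. By cyclic symmetry, the triples $(s_i)$ and $(t_i)$ are therefore ordered strictly and alike.

Renumber both triples increasingly. This preserves or reverses all of (9), and in the latter case we interchange the two triples. Now (9) and monotonicity give (8). □

**Lemma 7** *Let a generator $\varphi$ have the form* (3) *on an open box, with $G$ strictly increasing, all $u_j$ continuous, and each of $u_1,u_r$ strictly increasing or strictly decreasing. Suppose that* (7) *holds, or that $r=2$ and* (8) *holds. Then Lemma 2 applies with at most three pairs and a set $S$ that is thin near $a$.*

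PROOF. Under (7), take ordered sets $D,D'$ of size $r-1$ and put

$$y_1=D\cup\{e\},\quad x_1=D'\cup\{e\},\quad y_2=D'\cup\{e'\},\quad x_2=D\cup\{e'\}.$$

Let $a'$ give $D,D',e,e'$ the weights $p,q,t,t'$. Choose $a$ with $a_D=a_{D'}$ and $u_r(a_e)>u_r(a_{e'})$, so that all four weight vectors lie in the box. Conditions (a) and (b) of Lemma 2 hold. Near $a$, the two inequalities defining $S$ force $u_1+\dots+u_{r-1}$ to take equal values on $D$ and $D'$. So $S$ is thin there.

Under (8), write $\langle ij\rangle=\{e_i,e'_j\}$ and take as the pairs $(y_t,x_t)$

$$(\langle21\rangle,\langle12\rangle),\qquad(\langle13\rangle,\langle31\rangle),\qquad(\langle32\rangle,\langle23\rangle).$$

Let $a'$ give $e_i,e'_j$ the weights $s_i,t_j$. Choose $a$ within the box so that $u_1(a_{e_i})=c_1-i\delta$ and $u_2(a_{e'_j})=c_2-j\delta$ for suitable $c_1,c_2$ and $\delta>0$. Again (a) and (b) hold. Every element occurs once among the $y_t$ and once among the $x_t$. Adding the three inequalities of $S$ in the additive scale therefore shows that all of them are equalities, so $S$ is thin near $a$. □

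PROOF OF THEOREM 1. Proposition 1 gives (i)⇒(ii), and the remarks after Definition 2 give (ii)⇒(iii). Suppose that $\varphi$ is not a quasi-sum.

Case 1: $\varphi$ is strictly monotone. If it has opposed cycles of length 2 or 4, apply Lemma 4. Otherwise apply Lemmas 5, 6 and 7. Either way, Lemma 2 yields a totally unstable bicriteria problem with at most ten solutions, whose set (2) has measure zero.

Case 2: $\varphi$ is independent of its last variable on some open box. A monotone generator is not constant on any open set, so Lemma 3 applies.

Case 3: neither of the above holds. Then $\varphi(z,t)=\varphi(z,t')$ for some $z\in\mathbb R^{r-1}$ and $t<t'$. Take the single pair $x=D\cup\{e\}$, $y=D\cup\{e'\}$, and let $a$ give $D,e,e'$ the weights $z,t,t'$. Since some section of $\varphi$ is nonconstant, there is a row $a'$ with $\varphi[y,a']<\varphi[x,a']$.

For $b$ near $a$ we have $b_e<b_{e'}$. Thus $b\in S$ means that $\varphi(b_D,\cdot)$ is constant on $[b_e,b_{e'}]$. An interior point of $S$ near $a$ would put us in Case 2. So the closed set $S$ is nowhere dense near $a$, and Lemma 2 applies. □

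PROOF OF THEOREM 2. Replacing $A$ by $-A$ amounts to replacing $w$ by $(-w_r,\dots,-w_1)$, and we use this symmetry freely. Part (a) is trivial for $w=0$ and otherwise follows from Proposition 1.

In each example below, the new efficient solution is strictly efficient outside a nowhere dense set of small perturbations. Appending copies of rows therefore preserves total instability. Since problems with $n=1$ are stable, it remains to find the least possible $n$ when the $w_k$ are not all equal.

Case 1: exactly one coefficient $w_k$ is nonzero. We may assume that $w_k=1$. If $k<r$, take example (1) and add $r-2$ common elements to the three solutions. In both rows, give $k-1$ of them the weight 2 and the others the weight $-1$. Near this matrix the criteria coincide with those of (1), so the problem is totally unstable.

If $k=r$, then $\varphi_w=\min$, and Lemma 3 gives an example with $n=3$. Consider any problem with $n=2$. For each efficient criterion vector $v$, choose a solution $y_v$ attaining it and elements $j(v,i)\in y_v$ with $a_{i,j(v,i)}=v_i$, $i=1,2$. Let $O$ be the set of matrices $B$ that preserve all strict inequalities within the rows of $A$ and satisfy

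$$b_{i,j(v,i)}<b_{il}\quad\text{whenever }l\ne j(v,i)\text{ and }a_{il}=v_i .$$

Distinct efficient vectors differ in both coordinates, so these requirements are compatible. Thus $O$ is open and has $A$ in its closure. If $B\in O$ and $y_v$ dominates $x$ at $A$, then

$$f_i(y_v,B_i)\le b_{i,j(v,i)}\le f_i(x,B_i),$$

and the last inequality is strict when $f_i(x,A_i)>v_i$. Hence $P^2(f,B)\subseteq P^2(f,A)$ on $O$, and the problem is not totally unstable.

Case 2: $r=2$ and $w_1w_2>0$. We may assume that both coefficients are positive. The cycles $(1,2),(2,3),(3,1)$ and $(3,2),(2,1),(1,3)$, with $\mu_t=1$ and $\nu_t=2$ throughout, have the ranks $1,3,2$ and $3,1,2$. Their gains are $w_2/w_1$ and $w_1/w_2$. They are opposed, and Lemma 4 applies.

Case 3: at least two coefficients are nonzero, and Case 2 does not hold. Let $w^k\ne0$ be $w$ with its $k$th entry deleted. There is a $k$ with $w_k\ne w_{k+1}$ for which $w^k$ is not a positive multiple of $w^{k+1}$. Indeed, if $w$ has a zero entry, choose $k$ so that exactly one of $w_k,w_{k+1}$ vanishes. If it has none, any $k$ with $w_k\ne w_{k+1}$ will do. Choose $d\in\mathbb R^{r-1}$ with $w^k\cdot d<0<w^{k+1}\cdot d$.

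Take $q\in\mathbb R^{r-1}$ with strictly decreasing coordinates. Take $t,t'$ different from these coordinates, so that $t$ is the $k$th largest entry of $(q,t)$ and $t'$ is the $(k+1)$th largest entry of $(q,t')$. Since $w_k,w_{k+1}$ are not both zero, we can arrange that $\varphi_w(q,t)\ne\varphi_w(q,t')$.

For $p=q+\delta d$ with small $\delta>0$, relation (7) holds, possibly after interchanging $p$ with $q$ and $t$ with $t'$. On a suitable box, $\varphi_w$ is linear with nonzero first and last coefficients. So Lemma 7 applies. □

PROOF OF THEOREM 3. A member of $\mathcal M$ is strictly monotone if and only if, for every positive integer $l$, we have $\varphi(z_1+1/l,z_2,\dots,z_r)>\varphi(z)$ on $[-l,l]^r$. These conditions are open. Mixing with the arithmetic mean shows that the strictly monotone members are dense, so they form a dense $G_\delta$ set.

Call a linear order $\prec$ on the $r$-subsets of $\mathbb N_m$ *shifted* if replacing an element of a set by a larger element outside it always gives a later set. Say that $b$ *realizes* $\prec$ if $\varphi[\cdot,b]$ increases strictly along $\prec$. For fixed $m$, $l$ and a shifted order $\prec$, define the compact set

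$$T(\varphi)=\{a\in[-l,l]^m:\ a_1\le\dots\le a_m,\ \ \varphi[\cdot,a]\text{ is nondecreasing along }\prec\}.$$

It contains 0. Let $\mathcal U(m,l,\prec)$ consist of those $\varphi\in\mathcal M$ for which every $a\in T(\varphi)$ lies at distance less than $1/l$ from a row realizing $\prec$.

*Step 1: $\mathcal U(m,l,\prec)$ is open.* Let $\varphi_q\to\varphi$, and let $a^q\in T(\varphi_q)$ violate the condition for $\varphi_q$. A subsequence converges to some $a\in T(\varphi)$. A suitable row $b$ for $(\varphi,a)$ would also serve for $(\varphi_q,a^q)$ far along this subsequence. So $\varphi$ violates the condition as well.

*Step 2: $\mathcal U(m,l,\prec)$ is dense.* Let $\varphi\in\mathcal M$ be strictly monotone. Cover $T(\varphi)$ by open balls of radius $1/(2l)$ centred at $a^1,\dots,a^N\in T(\varphi)$. By compactness, these balls also cover $T(\varphi')$ for all $\varphi'$ close to $\varphi$.

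Let $V$ be the set of all coordinates of the $a^\nu$. Take $0<\eta<1/(2l)$ smaller than every gap of $V$. Let $\sigma:\mathbb R\to\mathbb R$ be the continuous function that equals $v$ on $[v,v+\eta]$ for $v\in V$, is affine between these intervals, and has slope 1 on the two unbounded pieces. It is nondecreasing and satisfies $|\sigma(t)-t|\le\eta$. Its Lipschitz constant $L$ tends to 1 as $\eta\to0$. Put

$$b^\nu_j=a^\nu_j+\eta\,\frac{(\nu-1)m+j}{Nm},$$

so that $\sigma(b^\nu_j)=a^\nu_j$. Let $p(\nu,x)$ be the vector $(b^\nu_j)_{j\in x}$, listed by increasing $j$. Its coordinates increase.

Order the pairs $(\nu,x)$ first by $\varphi[x,a^\nu]$, then by $\nu$, and then by $\prec$. We claim that if two distinct pairs satisfy $p(\nu,x)\le p(\nu',y)$ coordinatewise, then $(\nu,x)$ comes first. Applying $\sigma$ gives $(a^\nu_j)_{j\in x}\le(a^{\nu'}_j)_{j\in y}$. If these vectors differ, the claim follows from strict monotonicity. If they coincide, comparing the added terms gives $\nu\le\nu'$. If moreover $\nu=\nu'$, then each element of $x$ is at most the corresponding element of $y$, and $x\prec y$ because the order is shifted. This proves the claim, which also shows that the points $p(\nu,x)$ are distinct.

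Assign to these points numbers $\theta_p\in[0,1]$ that increase strictly in the order just defined. Choose their total spread smaller than every positive value of $\|(p-q)^+\|$, where $p,q$ range over the points and $^+$ denotes the positive part. Using a monotone version of the extension formula of McShane (1934), put

$$\psi(z)=\max_p\big(\theta_p-\|(p-z^\uparrow)^+\|\big),$$

where $z^\uparrow$ is the increasing rearrangement of $z$. Then $\psi\in\mathcal M$, and the claim gives $\psi(p)=\theta_p$ for all $p$. The function

$$\varphi'(z)=\frac{1-\eta}{L}\,\varphi\big(\sigma(z_1),\dots,\sigma(z_r)\big)+\eta\,\psi(z)$$

belongs to $\mathcal M$ and tends to $\varphi$ as $\eta\to0$. Moreover,

$$\varphi'[x,b^\nu]=\frac{1-\eta}{L}\,\varphi[x,a^\nu]+\eta\,\theta_{p(\nu,x)}.$$

Along $\prec$, the first term is nondecreasing and the second increases strictly. So every $b^\nu$ realizes $\prec$ for $\varphi'$. For small $\eta$, each point of $T(\varphi')$ is within $1/(2l)+\eta<1/l$ of some $b^\nu$. Thus $\varphi'\in\mathcal U(m,l,\prec)$.

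*Step 3: regularization.* By Baire's theorem, the strictly monotone functions lying in all the countably many sets $\mathcal U(m,l,\prec)$ form a dense $G_\delta$ set. Let $\varphi$ belong to it, and consider a $\varphi$-problem with $n\ge2$. For fixed $i$, order all $r$-subsets lexicographically by

$$\Big(\varphi[x,A_i],\ \varphi[x,A_1],\dots,\varphi[x,A_n],\ (-1)^i\sum_{j\in x}2^j\Big).$$

Now renumber the elements in the lexicographic order of $(a_{ij},a_{1j},\dots,a_{nj},(-1)^i2^j)$. By strict monotonicity, the order on subsets becomes shifted, and $A_i\in T(\varphi)$ for all large $l$. Hence this order is realized by rows $B_i$ arbitrarily close to $A_i$. The resulting matrices $B$ satisfy Lemma 1, so the problem is regularizable.

*Step 4: $\varphi$ is not a quasi-sum.* Take $w$ with distinct positive entries. By Theorem 2 and Proposition 1, $\varphi_w$ is not a quasi-sum, so it satisfies (7) or (8) by Lemma 6. Encode these inequalities by solutions and a row $a'$ as in the proof of Lemma 7.

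The lexicographic order given by $(\varphi_w[x,a'],\sum_{j\in x}2^j)$ is shifted after renumbering. Since $0\in T(\varphi)$, some row realizes this order for $\varphi$. Hence $\varphi$ also satisfies (7) or (8). These contradict (5) and (6), respectively, which hold for every quasi-sum. □
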